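# Which Data Augmentations Can a Diffusion Objective Emulate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion loss with a monotonic weighting is an evidence lower bound (ELBO) for data augmented with Gaussian noise (Kingma and Gao, 2023). We reverse the question. Given an augmentation, such as quantization to five bits, is there a loss on the denoiser that reproduces its log-likelihood?

We allow arbitrary measurable losses and arbitrary distributions of denoiser inputs. For pixel data and augmentations with positive likelihoods, the log-likelihood can be reproduced to arbitrary accuracy exactly when the likelihood of almost every output is an isotropic Gaussian times an affine function. The two factors correspond to squared error and cross-entropy. Five-bit quantization, uniform noise and Laplace noise cannot be approximated: every objective is off by a constant number of nats per pixel on some product model.

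We also classify the weightings that may be matrices and may depend on the noisy image. Such a weighting emulates an augmentation exactly when it is scalar, at most one, and a submartingale of the forward process. The augmentation is then Gaussian noise whose level is a stopping time.

## 1 Introduction

Diffusion models are trained with weighted denoising losses. Kingma and Gao (2023) showed that a monotonic weighting has a likelihood interpretation: it specifies a distribution of noise levels, and the loss is the negative ELBO of data perturbed at a level drawn from that distribution.

Their appendix on low-bit training goes in the opposite direction. It starts from the five-bit preprocessing of Kingma and Dhariwal (2018) and fits a weighting to it, by matching loss curves for one distribution of a single pixel. This suggests a general question: *which augmentations can be implemented by changing only the loss?* One might hope that frequency weights implement blurring, or that a robust loss implements heavy-tailed noise. We show that the possibilities are very limited, although they go beyond monotonic weightings.

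- Sections 2 and 3 define the model, a general class of denoising objectives, and emulation.
- Section 4 classifies the augmentations that can be approximated (Theorem 1), gives a lower bound linear in the dimension for others (Theorem 2), and classifies input-dependent matrix weightings (Theorem 3).
- Section 5 works out examples, including a tight ELBO that adds a cross-entropy term to the diffusion loss.

### 1.1 Related work

Identities between Gaussian denoising error and information are due to Guo et al. (2005) and Verdú (2010). Kingma et al. (2021), Song et al. (2021) and Kong et al. (2023) developed likelihood bounds and identities for diffusion models. The closest work to ours is Kingma and Gao (2023), which Shi and Titsias (2025) reinterpret and extend to masked diffusion. Dupuis et al. (2026) obtain tighter KL bounds by reweighting noise levels. These results start from a weighting of noise levels. Benton et al. (2024) treat general Markov noise, with a different denoising model for each process. We keep the Gaussian denoiser and range over all losses and augmentations. We know of no earlier classification in this setting.

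We borrow two ideas. Differential operators that annihilate ridge functions come from approximation theory (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Our proof rests on the observation that the square of such an operator has a fixed sign on log-likelihoods, so different outputs of an augmentation cannot cancel. Stopping times are supplied by the embedding theorem of Rost (1971). Stopped Brownian observations are also studied as information structures by Morris and Strack (2019).

## 2 Model

Data lie in the grid $\mathcal X=\{0,\dots,N\}^d$ with $N\ge7$. Eight-bit images have $N=255$. Let $n=|\mathcal X|$, let $\mathcal P$ be the simplex of distributions on $\mathcal X$, let $\mathcal P^\circ$ contain those with full support, and let $u$ be uniform. We write $p\cdot r=\sum_xp(x)r(x)$.

### 2.1 Forward process

For a noisy image $\alpha x+\sigma\epsilon$, let $s=e^\lambda=\alpha^2/\sigma^2$ be the signal-to-noise ratio. After multiplying the image by $\alpha/\sigma^2$, the noisy images at all levels form the process
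$$y_s=sx+B_s,$$
where $B$ is standard Brownian motion. We call its law $P_x$. The likelihood of $x$ given $y_s=y$ is proportional to
$$G_{s,y}(x)=\exp\big(\langle y,x\rangle-s|x|^2/2\big).$$
We also use the noise variance $\tau=1/s$ and the rescaled image $z=y/s$.

### 2.2 Generative model

A bounded measurable denoiser $\hat x$ defines the sampler $dy_s=\hat x(s,y_s)\,ds+dB_s$, with $y_0=0$. The *exact denoiser* of $p\in\mathcal P^\circ$ is
$$\hat x_p(s,y)=\frac{\sum_x x\,p(x)G_{s,y}(x)}{Z_p(s,y)}=\nabla_y\log Z_p(s,y),\qquad Z_p(s,y)=p\cdot G_{s,y}.$$
Its sampler has law $\sum_xp(x)P_x$. We will use that $\mathcal HZ_p=0$, where $\mathcal H=\partial_s+\frac12\Delta_y$.

## 3 Objectives and augmentations

### 3.1 The weighted loss

For a matrix-valued weighting $W(s,y)$, write $|v|_W^2=v^\top Wv$ and define
$$\mathcal L_W(x;\hat x)=\frac12\int_0^\infty\mathbb E_x\,\big|x-\hat x(s,y_s)\big|^2_{W(s,y_s)}\,ds.\tag{1}$$
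The weighted loss of Kingma and Gao is the case $W=w(\lambda)I$. We take $\lambda_{\min}=-\infty$, so there is no prior term.

### 3.2 General denoising objectives

A *denoising objective* is any expression
$$\mathcal L(x;\hat x)=\int\varphi_\omega\big(\hat x(s_\omega,y_\omega)\big)\,\nu_x(d\omega).\tag{2}$$
Here $\nu_x$ is a $\sigma$-finite measure, $s_\omega\ge0$, and all maps are jointly measurable. We abbreviate $\mathcal L(x;p)=\mathcal L(x;\hat x_p)$. We assume only that, for $\hat x=\hat x_p$, the integral of the absolute value is bounded on compact subsets of $\mathcal P^\circ$.

Thus each term evaluates the denoiser once and scores its output. The input and the score may depend on $x$ in any way. This covers (1), absolute and perceptual losses, discrete time steps, negative weights, and constants depending on $x$.

### 3.3 Emulation

An *augmentation* is a Markov kernel $A$ from $\mathcal X$ to any measurable space. It maps $x$ to an output $a\sim A_x$, and a model $p$ to $pA=\sum_xp(x)A_x$. Parameters revealed to the model are part of $a$.

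Let $\pi_a\in\mathcal P$ be the posterior of $x$ given $a$ under the prior $u$. This is the normalized likelihood of $a$. Unless stated otherwise, $a\sim uA$. We call $A$ *positive* if $\pi_a\in\mathcal P^\circ$ almost surely. Two augmentations are *equivalent* if $\pi_a$ has the same law under both (Blackwell, 1953).

Up to a constant, the negative log-likelihood of augmented data is
$$D_A(x;p)=D_{KL}(A_x\,\|\,pA)=\mathbb E_{a\sim A_x}\log\frac{\pi_a(x)}{p\cdot\pi_a}.\tag{3}$$
We say that $\mathcal L$ *emulates* $A$ if $\mathcal L(x;p)-D_A(x;p)$ does not depend on $p\in\mathcal P^\circ$. Any negative ELBO for $A$ that is tight on exact denoisers has this property, including that of Kingma and Gao. Some tightness requirement is needed, since every nonnegative loss bounds $D_A$ when $A$ erases the image.

To measure approximate emulation on a compact set $C\subset\mathcal P^\circ$, put
$$\operatorname{err}_C(A)=\inf_{\mathcal L}\ \max_x\ \sup_{p\in C}\big|\mathcal L(x;p)-D_A(x;p)\big|,$$
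with the infimum over all denoising objectives.

Throughout, $p$ models the clean data. One can always train a network on augmented images instead, but that changes the distribution it learns.

## 4 The augmentations that denoising objectives emulate

> **Theorem 1.** Let $A$ be positive, and let $C\subset\mathcal P^\circ$ be compact with nonempty interior in $\mathcal P$. Then $\operatorname{err}_C(A)=0$ if and only if, for almost every output $a$,
> $$\pi_a(x)\propto h(x)\exp\big(\langle y,x\rangle-s|x|^2/2\big)\tag{4}$$
> for some $s\in\mathbb R$, $y\in\mathbb R^d$ and affine $h$ that is positive on $\mathcal X$. In that case it suffices to use linear combinations of constants, coordinates of $\hat x$, $|\hat x|^2$, and logarithms of positive affine functions of $\hat x$.

The next result also covers augmentations whose likelihoods have zeros.

> **Theorem 2.** Let $A_1$ be an augmentation of one pixel. Suppose that, with positive probability, its likelihood either (a) is positive but not of the form (4), or (b) is nonzero at six consecutive values and zero at two or more values.
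>
> Then there are $c>0$ and a compact set $C_1$ of full-support one-pixel models such that, for every $d$,
> $$\operatorname{err}_{C_d}(A_1^{\otimes d})\ge cd,\qquad C_d=\{p_1\otimes\dots\otimes p_d:\ p_i\in C_1\}.$$

Both theorems rest on two lemmas. The first, proved in Appendix A.1, expresses (4) through polynomial equations.

**Lemma 1.** *There are real homogeneous polynomials $Q_1,\dots,Q_m$ on $\mathbb R^{\mathcal X}$ that vanish on $hG_{s,y}$ for all real $s,y$ and all real affine $h$. Every common zero $r$ has the following properties.*

1. *If $r$ is positive, it has the form (4).*
2. *If $r$ is nonzero at six consecutive points of an axis-parallel line, it has at most one zero on that line.*

The second, proved in Appendix A.2, gives two ensembles of models that no single call to the denoiser can distinguish.

**Lemma 2.** *For $C$ as in Theorem 1, there are probability distributions $\eta_+,\eta_-$ on $C$ and a constant $c_0>0$ with the following properties.*

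1. *For every $(s,y)$, the vector $\hat x_p(s,y)$ has the same law under $p\sim\eta_+$ as under $p\sim\eta_-$.*
2. *For every $r\in\mathcal P$,*
$$\mathbb E_{\eta_-}\log(p\cdot r)-\mathbb E_{\eta_+}\log(p\cdot r)\ \ge\ c_0\sum_iQ_i(r)^2.$$

*Proof of Theorems 1 and 2.* By Lemma 2(1) and Fubini's theorem, every denoising objective has the same mean under $\eta_+$ and $\eta_-$. By (3), the average of $D_A(x;p)$ over $x\sim u$ is a constant minus $\mathbb E\log(p\cdot\pi_a)$. Its means under the two ensembles therefore differ by at least
$$\delta(A)=c_0\,\mathbb E\sum_iQ_i(\pi_a)^2.$$
It follows that every augmentation satisfies
$$\operatorname{err}_C(A)\ge\delta(A)/2.\tag{5}$$
If the error is zero, $\pi_a$ is almost surely a common zero of the $Q_i$, and Lemma 1 gives (4). Appendix A.3 proves the converse.

For Theorem 2, apply both lemmas in dimension one, with any admissible $C_1$. The hypothesis gives $\delta(A_1)>0$. Draw $p_1,\dots,p_d$ independently, either all from $\eta_+$ or all from $\eta_-$. The denoiser of their product is
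$$\hat x_p(s,y)=\big(\hat x_{p_1}(s,y_1),\dots,\hat x_{p_d}(s,y_d)\big).$$
Its coordinates are independent, so its law is the same in the two cases. The divergence (3) is a sum over pixels, so its means differ by at least $d\,\delta(A_1)$. Take $c=\delta(A_1)/2$. ∎

The approximating objectives in Theorem 1 may have negative coefficients, and need not be bounds for an imperfect network. For nonnegative weighted squared errors, exact emulation always yields a bound.

> **Theorem 3.** Let $W(s,y)$ be bounded, measurable, symmetric positive semidefinite, and zero for $s>S$, where $S<\infty$. The following are equivalent, with equalities understood almost everywhere.
>
> 1. $\mathcal L_W$ emulates some augmentation.
> 2. $W=wI$ with $w\le1$, and in the coordinates $(\tau,z)$,
> $$\partial_\tau w+\tfrac12\Delta_zw\ge0\quad\text{in the sense of distributions}.\tag{6}$$
> 3. $W=wI$ with $w(s,y)=P_x(T>s\mid y_s=y)$, for a randomized stopping time $T\le S$ of the process $y$. This probability does not depend on $x$.
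>
> The augmentation is then equivalent to $x\mapsto(T,y_T)$. For every bounded measurable denoiser, $\mathcal L_W$ is the negative ELBO of these augmented data, up to a constant.

Appendix B contains the proof. Condition (6) is the differential form of the submartingale property: the weight increases *on average* as noise is added. For weightings of the noise level alone, it reduces to monotonicity.

## 5 Examples

The exclusions below use facts (R1) and (R2) of Appendix A.1. These show that the third differences of $\log\pi_a$ along a line determine the factor $h$ on that line, up to scale.

### 5.1 Augmentations that cannot be emulated

**Low-bit training.** Let $N=255$. Quantization to five bits has likelihoods supported on eight consecutive values. Additive uniform noise of width eight has such likelihoods with positive probability. Theorem 2(b) applies to both. A weighting can match a five-bit loss curve for one distribution, but no denoising objective matches the five-bit likelihood across models.

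**Laplace noise.** Take an output $a\in(3,4)$. The log-likelihood $-|a-x|/b$ is linear on $\{0,1,2,3\}$, so (R1) forces $h$ to be constant in (4). The log-likelihood would then be quadratic, hence linear on the whole grid. It is not, so Theorem 2(a) applies.

**Blurring, masking and downsampling.** Let $a=Mx+\epsilon$ with standard Gaussian $\epsilon$. The log-likelihood is quadratic, so (R1) again makes $h$ constant. By Theorem 1, this augmentation can be approximated only if $M^\top M$ is a multiple of $I$. Theorem 3 adds that non-scalar pixel or frequency weights emulate no augmentation at all.

### 5.2 New ELBOs

**Noise levels that depend on content.** Fix $0<\tau_0<\tau_1$ and a smooth $g:\mathbb R^d\to[0,1]$. Observe the image at noise variance $\tau_1$. With probability $g(z)$, refine the observation to variance $\tau_0$, and otherwise stop. The weighting is
$$w(\tau,z)=\begin{cases}1,&\tau\ge\tau_1,\\ \mathbb E\,g\big(z+\sqrt{\tau_1-\tau}\,\epsilon\big),&\tau_0\le\tau<\tau_1,\\0,&\tau<\tau_0.\end{cases}$$
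It gives an ELBO, although it decreases in $\tau$ just below $\tau_1$ wherever $\Delta g>0$. Conversely, $g(z)\mathbf 1\{\tau\ge\tau_0\}$ is monotonic for every $z$ but violates (6) wherever $\Delta g<0$. For input-dependent weights, monotonicity is therefore neither necessary nor sufficient.

**One affine observation.** Let $T$ and $w$ be as in Theorem 3. Let $h_1,\dots,h_k$ be affine, positive on $\mathcal X$, and sum to one. Augment $x$ to $(T,y_T,J)$, where $J=j$ with probability $h_j(x)$, independently of the path given $x$. For a denoiser with values in $[0,N]^d$, let the sampler stop at $T$ and draw $J$ with probabilities $h_j(\hat x(T,y_T))$.

By (10) in Appendix B and the chain rule, the KL divergence from the augmented datum to this model is at most
$$\mathcal L_{wI}(x;\hat x)+\mathbb E_x\sum_jh_j(x)\log\frac{h_j(x)}{h_j(\hat x(T,y_T))}.\tag{7}$$
Equality holds for $\hat x=\hat x_p$, because the posterior mean of $h_j(x)$ is $h_j(\hat x_p)$.

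For example, choose a random pixel $i$, and reveal $i$ together with one coin flip of bias $(x_i+\frac12)/(N+1)$. Up to a constant, the second term of (7) is the binary cross-entropy averaged over pixels.

Two coin flips on different pixels cannot be emulated. Their likelihood contains a product of nonconstant affine functions of, say, $x_1$ and $x_2$. By (R1) and (R2), the factor $h$ in (4) would depend on both coordinates, while its root in $x_1$ would be independent of $x_2$. No affine function has this property.

## 6 Conclusion and Discussion

Among positive augmentations, changing the loss of a Gaussian diffusion model reaches exactly those with Gaussian-times-affine likelihoods. Quadratic and cross-entropy terms already reach all of them. Among weighted squared errors, the tight ELBOs are those given by stopping rules.

This leaves two ways to extend monotonic objectives while keeping their likelihood interpretation: adapt the noise level to the image, or add the cross-entropy term (7). Whether either improves samples is an empirical question.

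## A Main proof

### A.1 Proof of Lemma 1

Call $G(x)=\kappa\,\xi_1^{x_1}\cdots\xi_d^{x_d}\,v^{|x|^2}$ a *complex Gaussian* if $\kappa,\xi_i,v$ are nonzero complex numbers. Let $V\subset\mathbb C^{\mathcal X}$ consist of all products $hG$ with $h$ complex affine.

We use two standard facts (Mumford, 1999, §§I.8 and I.10). The image of an algebraic map is constructible, and the Euclidean closure of a complex constructible set is algebraic. Hence the closure $\overline V$ is algebraic. It is invariant under scaling and conjugation, so it is the common zero set of finitely many real homogeneous polynomials $Q_i$. These vanish on every $hG_{s,y}$.

**Ratios along a line.** For a function $r$ without zeros on $\{0,\dots,N\}$, put
$$\rho_j(r)=\frac{r(j+3)\,r(j+1)^3}{r(j+2)^3\,r(j)},\qquad 0\le j\le N-3.$$
This is multiplicative in $r$, and equals one for a complex Gaussian on an axis-parallel line. For $r(j)=j+\beta$ it equals $R(j+\beta)$, where
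$$R(t)=\frac{(t+3)(t+1)^3}{(t+2)^3\,t}=1+\frac{2t+3}{t(t+2)^3}.$$
We record three consequences.

- **(R1)** A positive affine function with $\rho_j=1$ for some $j$ is constant on the line. Otherwise $j+\beta=-3/2$, and it would change sign.
- **(R2)** The $N-2\ge5$ values $R(j+\beta)$ determine $\beta\in\mathbb C$. After clearing denominators, $R(j+\beta)=R(j+\beta')$ is an equation of degree at most four in $j$. Five solutions make it an identity, and the triple poles must then agree.
- **(R3)** If complex Gaussians $G_k$ have nonzero limits at three consecutive points of a line, they have nonzero limits on the whole line. This follows by iterating $\rho_j(G_k)=1$ in both directions.

**Part 2.** Write $r=\lim h_kG_k$ and restrict to the line. Move a constant into $G_k$ so that the coefficients of $h_k$ on the line have norm one. Along a subsequence, $h_k\to h\ne0$.

The affine function $h$ has at most one zero. So three consecutive points among the given six have $h\ne0$, and there $G_k\to r/h\ne0$. By (R3), $r=hG$ on the line with $G$ nowhere zero. Hence $r$ has at most one zero there.

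**Part 1.** Now normalize the coefficients of $h_k$ on the whole grid, and pass to a limit $h\ne0$. Suppose $h(x)=0$ at a grid point. Then $h$ is nonconstant along some axis-parallel line through $x$, and has no other zero on it. Applying (R3) on this line gives $r(x)=0$, contrary to positivity. Thus $h$ has no zeros on $\mathcal X$, and $G_k\to G=r/h$.

The functions $\log|G_k|$ lie in the closed space spanned by $1,x_1,\dots,x_d,|x|^2$, so $\log|G|$ does too. Since $r=|h||G|$, it remains to show that $h$ has constant argument on $\mathcal X$. It suffices to check this on each axis-parallel line.

On a line where $h$ is nonconstant, it is proportional to $j+\beta$, and $R(j+\beta)=\rho_j(r)>0$. Conjugating and applying (R2) shows that $\beta$ is real. Suppose $j+\beta$ changes sign between $j_0$ and $j_0+1$. At least one of the windows $\{j_0,\dots,j_0+3\}$ and $\{j_0-2,\dots,j_0+1\}$ lies in the grid. It contains an odd number of negative values, so its ratio is negative, a contradiction. ∎

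### A.2 Proof of Lemma 2

Write $p=b/(b\cdot\mathbf 1)$ with $b\in(0,\infty)^{\mathcal X}$. Choose a smooth probability density $\psi(b)$ with compact support in the open set where $b\cdot\mathbf 1<1$ and $p$ is interior to $C$. Let $\eta$ be the image under $b\mapsto p$ of the signed measure
$$\sum_i\big(Q_i(\partial_b)^2\psi\big)(b)\,db.$$

Fix $(s,y)$ and consider the subspace $\mathcal E=\{hG_{s,y}:h\text{ real affine}\}$. The value $\hat x_p(s,y)$ depends on $b$ only through its orthogonal projection onto $\mathcal E$.

Each $Q_i$ vanishes on $\mathcal E$. In orthonormal coordinates adapted to $\mathcal E\oplus\mathcal E^\perp$, every monomial of $Q_i(\partial_b)^2$ therefore contains a derivative along $\mathcal E^\perp$. So $Q_i(\partial_b)^2\psi$ integrates to zero on every translate of $\mathcal E^\perp$, and
$$\int\varphi(\hat x_p(s,y))\,\eta(dp)=0\quad\text{for all bounded measurable }\varphi.\tag{8}$$

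Next let $r\in\mathcal P$ and $k_i=\deg Q_i\ge1$. Direct differentiation gives
$$Q_i(\partial_b)^2\big[-\log(b\cdot r)\big]=(2k_i-1)!\,\frac{Q_i(r)^2}{(b\cdot r)^{2k_i}}.$$
The same operator annihilates $\log(b\cdot\mathbf 1)$, because $\mathbf 1\in V$. Integrate by parts, using that the operator has even order and that $0<b\cdot r<1$ on the support of $\psi$. This gives
$$-\int\log(p\cdot r)\,\eta(dp)\ge\sum_iQ_i(r)^2.$$

By Lemma 1(2), the right side is positive for some $r$, so $\eta\ne0$. By (8) with $\varphi=1$, the positive and negative parts of $\eta$ have the same mass $M>0$. Normalize them to obtain $\eta_+$ and $\eta_-$, and take $c_0=1/M$. ∎

### A.3 Sufficiency in Theorem 1

Let $h$ be affine and positive on $\mathcal X$. For $s>0$,
$$\begin{aligned}\log(p\cdot hG_{s,y})={}&\log h(\hat x_p(s,y))-\frac12\int_0^s\mathbb E|\hat x_p(t,B_t)|^2\,dt\\&+\mathbb E\int_0^1\big\langle y-B_s,\ \hat x_p\big(s,B_s+\theta(y-B_s)\big)\big\rangle\,d\theta.\end{aligned}\tag{9}$$
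Indeed, $p\cdot hG_{s,y}=h(\hat x_p)Z_p$. The last term is $\log Z_p(s,y)-\mathbb E\log Z_p(s,B_s)$. The middle term is $\mathbb E\log Z_p(s,B_s)$, by Itô's formula, $Z_p(0,0)=1$ and $\mathcal H\log Z_p=-|\hat x_p|^2/2$.

Let $\mathcal S$ be the linear span, as functions of $p\in C$, of the losses listed in Theorem 1 at all inputs with $s>0$. Choosing an element of $\mathcal S$ for each $x$ defines a denoising objective.

Suppose a finite signed measure $\zeta$ on $C$ annihilates $\mathcal S$. By (9), the function
$$(s,y)\mapsto\int\log(p\cdot hG_{s,y})\,\zeta(dp)$$
vanishes for $s>0$. It is real analytic on $\mathbb R^{1+d}$, so it vanishes everywhere. Under (4), $\zeta$ therefore annihilates $\log(p\cdot\pi_a)$ for almost every $a$.

These functions are uniformly bounded on $C$. By (3) and Fubini's theorem, $\zeta$ annihilates $D_A(x;\cdot)$. By the Hahn–Banach theorem, $D_A(x;\cdot)$ lies in the uniform closure of $\mathcal S$. ∎

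## B Proof of Theorem 3

### B.1 From a stopping time to an ELBO

Assume (3) of the theorem. Up to time $s$, the density of $P_x$ with respect to Wiener measure is $G_{s,y_s}(x)$. It depends on the path only through $y_s$, so $P_x(T>s\mid y_s)$ does not depend on $x$.

Let $P_x^T$ and $P_{\hat x}^T$ be the laws of the forward process and the sampler stopped at $T$, including the auxiliary randomization. Let $A_x$ and $A_{\hat x}$ be the corresponding laws of $(T,y_T)$. Girsanov's theorem and data processing give
$$\mathcal L_W(x;\hat x)=\frac12\mathbb E_x\int_0^T|x-\hat x(s,y_s)|^2ds=D_{KL}(P_x^T\|P_{\hat x}^T)\ge D_{KL}(A_x\|A_{\hat x}).\tag{10}$$

Under $P_x^T$, the conditional law of the path given $(T,y_T)$ does not depend on $x$. With this law as variational posterior, the path divergence in (10) is the expected negative ELBO plus a constant.

For $\hat x=\hat x_p$, the path likelihood ratio is $G_{T,y_T}(x)/Z_p(T,y_T)$. It is a function of the output, so (10) is an equality. Hence $\mathcal L_W$ emulates $A$.

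### B.2 From emulation to a scalar weight

Let $\gamma_s$ be the density of $B_s$. We show that emulation implies $W=wI$ and
$$\mu(f):=f(0,0)+\int_0^S\!\!\int w\,\gamma_s\,\mathcal Hf\,dy\,ds\ge0\quad\text{for all }0\le f\in C_c^\infty(\mathbb R^{1+d}).\tag{11}$$

**An identity for posteriors.** Let $\Pi(s,y)\in\mathcal P^\circ$ be proportional to $G_{s,y}$, and write $\bar x=\hat x_u(s,y)$ for its mean. For $F\in C^2(\mathcal P)$, define
$$\Gamma F(s,y)=\frac12\sum_{i,j}W_{ij}\,D^2F(\Pi)\big[\partial_{y_i}\Pi,\partial_{y_j}\Pi\big],$$
$$\Lambda(F)=\mathbb EF(\pi_a)-F(u)-\int_0^S\mathbb E\,\Gamma F(s,y_s)\,ds,$$
where $x\sim u$ in both expectations. The functional $\Lambda$ is continuous on $C^2(\mathcal P)$ and vanishes on affine functions.

Take $F(\pi)=-\pi(x)\log(p\cdot\pi)$. We have $\nabla_y\Pi(x)=\Pi(x)(x-\bar x)$ and $\nabla_y(p\cdot\Pi)=(p\cdot\Pi)(\hat x_p-\bar x)$. Therefore
$$\Gamma F=\tfrac12\Pi(x)\big(|x-\hat x_p|_W^2-|x-\bar x|_W^2\big),$$
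and emulation gives
$$n\Lambda(F)=D_A(x;p)-D_A(x;u)-\mathcal L_W(x;p)+\mathcal L_W(x;u)=0.$$

Rescaling $p$ changes $F$ by a linear function, so $\Lambda(F)=0$ for all positive vectors $p$. Differentiating in $p$ at $p=\mathbf 1$ shows that $\Lambda$ annihilates every monomial. Polynomials are dense in $C^2(\mathcal P)$, so $\Lambda=0$. In particular, $W$ determines the law of $\pi_a$, which proves uniqueness up to equivalence.

**Coordinates.** Quadratic polynomials are determined by their values on $\mathcal X$. We can thus choose a complement $\mathcal Y$ of $\operatorname{span}\{1,x_1,\dots,x_d,|x|^2\}$ in $\mathbb R^{\mathcal X}$ that contains all traceless quadratic forms. The formula $\pi\propto G_{s,y}e^g$ gives smooth coordinates $(s,y,g)\in\mathbb R^{1+d}\times\mathcal Y$ on $\mathcal P^\circ$, with $u$ at the origin.

Write $W=wI+W_0$ with $W_0$ traceless. Let $F$ be smooth and compactly supported in these coordinates, and extend it by zero to $\mathcal P$. The chain rule gives
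$$D^2F[\partial_i\Pi,\partial_j\Pi]=\partial_i\partial_j(F\circ\Pi)-DF[\partial_i\partial_j\Pi].$$
The direction $\sum_{i,j}W_{ij}\partial_i\partial_j\Pi$ changes $\log\pi(x)$ by
$$w|x|^2+x^\top W_0x-2\langle W\bar x,x\rangle+\text{constant}.$$
Its coordinates are therefore $(-2w,\,-2W\bar x,\,x^\top W_0x)$. At $g=0$ we obtain
$$\Gamma F=\tfrac12\operatorname{tr}(W\nabla_y^2F)+\langle W\bar x,\nabla_yF\rangle+w\,\partial_sF-\tfrac12D_gF[x^\top W_0x].\tag{12}$$

**Three test functions.** Let $\chi(g)\ge0$ be a smooth cutoff equal to one near zero.

1. Take $F=F_0(s,y,g)|g|^2$, with $F_0\ge0$ smooth and compactly supported. Both $\Gamma F$ and $F(u)$ vanish, so $\mathbb EF(\pi_a)=0$. Hence, almost surely, $\pi_a$ lies on the boundary of $\mathcal P$ or has $g=0$.
2. Take $F=f(s,y)\chi(g)\ell(g)$, with $\ell$ linear and $f\in C_c^\infty$. By the first test, $F(\pi_a)=0$ almost surely, and $F(u)=0$. Only the last term of (12) survives. Since $y_s$ has a positive density and $f,\ell$ are arbitrary, $W_0=0$ almost everywhere.
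3. Take $F=\chi(g)f(s,y)/Z_u(s,y)$ with $0\le f\in C_c^\infty$. Since $\bar x=\nabla\log Z_u$ and $\mathcal HZ_u=0$, equation (12) becomes $\Gamma F=w\,\mathcal Hf/Z_u$. The density of $y_s$ is $\gamma_sZ_u$. Thus $\mu(f)=\mathbb EF(\pi_a)\ge0$, which is (11).

### B.3 Completing the equivalences

It remains to show that (11) implies statements 2 and 3, and that statement 2 implies (11).

We use Rost's theorem. Consider a standard Markov process with potential kernel $U$, and probability measures $\mu_0,\mu_1$ with $\mu_0U$ $\sigma$-finite. If $\mu_1U\le\mu_0U$, then the process started from $\mu_0$ has law $\mu_1$ at some randomized stopping time.

**From (11) to statement 3.** By positivity, $\mu$ is a measure, supported on $[0,S]\times\mathbb R^d$. Cutoffs tending to one show that it has mass one, and that its defining formula extends to bounded smooth $f$ with bounded derivatives.

The process $(s,B_s)$ has potential kernel
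$$Ug(s,y)=\int_0^\infty\mathbb E\,g(s+t,y+B_t)\,dt.$$
For $g\in C_c^\infty((0,\infty)\times\mathbb R^d)$ we have $\mathcal HUg=-g$, so
$$\mu(Ug)=\iint(1-w)\,\gamma_s\,g\,dy\,ds.$$
Thus $\mu U$ has density $(1-w)\gamma_s$. This gives $w\le1$. Since $w\ge0$, it also gives $\mu U\le\delta_{(0,0)}U$.

Rost's theorem provides $T$ with $(T,B_T)\sim\mu$, so $T\le S$. By the strong Markov property, the occupation density after $T$ is $(1-w)\gamma_s$. The occupation density before $T$ is therefore $w\gamma_s$, which is statement 3.

**Equivalence of (11) and statement 2.** A change of variables gives the distributional identity
$$\big(\tfrac12\Delta_y-\partial_s\big)(w\gamma_s)=\gamma_s\,\tau^2\big(\partial_\tau+\tfrac12\Delta_z\big)w\qquad(s>0).$$
So (6) is equivalent to (11) for test functions supported in $s>0$. Together with $w\le1$, this shows that (11) implies statement 2.

Conversely, assume statement 2. Let $\chi_\varepsilon(s)$ increase smoothly from zero to one on $[\varepsilon/2,\varepsilon]$. For $0\le f\in C_c^\infty$, testing with $\chi_\varepsilon f$ and using $w\le1$ gives
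$$0\le\iint w\gamma_s\,\chi_\varepsilon\,\mathcal Hf+\iint\gamma_s\,\chi_\varepsilon'\,f.$$
As $\varepsilon\to0$, the right side tends to $\mu(f)$. This proves (11). ∎

## C Limitations

The constant in Theorem 2 is not explicit and may be small. The bound is a worst case over models, so it does not rule out a close fit on a particular dataset.

For likelihoods with zeros, we prove the obstruction (5) but no converse. Negative values of $s$ in (4) are reached only through the approximation argument of Appendix A.3. We do not classify which non-quadratic objectives are bounds for every network. Finally, losses that combine several denoiser calls nonlinearly lie outside (2).
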